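\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\floatname{algorithm}{Procedure}

\newcommand{\pds}{\mathbb{P}}
\newcommand{\sym}{\overline{\mathbb{P}}}
\newcommand{\cfg}[2]{\langle #1, #2 \rangle}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\terms}{\mathcal{T}}
\newcommand{\basis}{\mathcal{B}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\proofcase}[1]{\medskip\noindent\textbf{Case #1}:}

\begin{document}
\pagestyle{plain}

\title{A Doubly Exponential Method for Two-Way Bisimilarity over Pushdown Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two configurations of a pushdown system without silent transitions satisfy the
same formulas of the modal $\mu$-calculus with backwards modalities exactly when
they are two-way bisimilar. We compute this whole relation, as a finite
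transducer, in doubly exponential time. The decision problem is therefore in
2-EXPTIME, whereas ordinary bisimilarity is Ackermann-complete. We also show
that it is EXPTIME-hard, and that the two-way quotient of a connected component
of a configuration graph is again such a component. The upper bound extends to
ordinary bisimilarity of systems in which every rule can be undone.
\end{abstract}

\section{Introduction}

Hague and Ong gave a saturation method that computes which configurations of a
pushdown system satisfy a modal $\mu$-calculus formula~\cite{HO11}, and extended
it to backwards modalities~\cite{HO10}. Here we ask which configurations no
formula can tell apart. Every configuration has finitely many successors and
predecessors, so the answer is bisimilarity for the forwards logic and two-way
bisimilarity for the full logic~\cite{HM85}.

Bisimilarity of pushdown systems is decidable by a theorem of
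S\'enizergues~\cite{Sen05}. It is non-elementary~\cite{BGKM13}, and in fact
Ackermann-complete~\cite{JS19,ZYLX20}. Two-way bisimilarity reduces to it by
passing to the \emph{symmetric closure} of the system, which has a reversed copy
of each rule. The resulting Ackermannian bound is the only one of which we are
aware. We show that backwards modalities make the problem elementary.

Throughout, systems have no silent transitions and, as in~\cite{HO10}, the graph
contains all configurations. A system is \emph{reversible} if each rule can be
undone by a run that does not touch the rest of the stack. Its \emph{diameter}
bounds the shortest runs between configurations with empty stack, and is at most
exponential. Section~\ref{prelims} gives the definitions.

\begin{theorem}\label{main}
Bisimilarity on a reversible pushdown system $\pds$ of diameter $D$ is
recognised by a finite transducer computable in time $2^{\poly(|\pds|,D)}$,
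which is at most doubly exponential in $|\pds|$. The same holds for two-way
bisimilarity on an arbitrary pushdown system, with $D$ the diameter of its
symmetric closure.
\end{theorem}

\begin{theorem}\label{complexity}
Two-way bisimilarity of pushdown systems is in 2-EXPTIME. It is in EXPTIME when
the diameter of the symmetric closure is polynomially bounded, and is
EXPTIME-hard already when that diameter is at most $2$.
\end{theorem}

\begin{theorem}\label{quotient}
The quotient by two-way bisimilarity of a connected component of a configuration
graph is isomorphic to a connected component of the configuration graph of
another pushdown system, which can be computed.
\end{theorem}

By Theorem~\ref{main}, the configurations logically equivalent to some member of
a regular set form an effectively regular set. For ordinary bisimilarity of
arbitrary systems there is in general no transducer, and the quotient need not
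be a pushdown graph (see~\cite{BCS96} and Example~\ref{grid}).

\paragraph{Earlier work.}
Elementary bounds for bisimilarity are known with one control
state~\cite{BCS95}, with one counter~\cite{BGJ14}, and when labels determine the
stack operations~\cite{Srb09}. We need no such restriction. The closest result
to Theorem~\ref{quotient} that we know is due to S\'enizergues~\cite{Sen96}. He
gave sufficient conditions for the quotient of a context-free graph by a
semigroup of bisimulations to be context-free, and applied them to the
automorphism group.

We use regular terms and finite bases as Jan\v{c}ar does~\cite{Jan14}, together
with Caucal's self-bisimulations~\cite{Cau90}, Milner's unique fixed point
rule~\cite{Mil84} and the ends of Muller and Schupp~\cite{MS85}. G\"oller and
Parys~\cite[Lemma~4.1 and Section~6]{GP20} observed that matching a popping run
with a pushing run yields circular equations with a unique solution. They used
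this for bisimulation finiteness. We show that, in a reversible system, short
equations of this kind describe a finite core of classes. Outside the core, the
distance to it keeps the stacks of bisimilar configurations in step.

\section{Preliminaries}\label{prelims}

A \emph{pushdown system} $\pds$ has a set $Q$ of $n$ coloured control states, a
finite stack alphabet $\Gamma$, and finitely many labelled rules
$p\,u \tr{\ell} q\,v$ with $p,q \in Q$, $u,v \in \Gamma^*$ and $|uv| \le 1$. Its
configuration graph has vertex set $Q \times \Gamma^*$. Each rule gives the
transitions $\cfg{p}{uw} \tr{\ell} \cfg{q}{vw}$ for all $w \in \Gamma^*$. A
configuration has the colour of its control state, which records the
propositions that hold there. Connected components are taken without regard to
direction.

In any coloured, labelled graph, let $\sim_0$ be the full relation. Let
$x \sim_{k+1} y$ if $x$ and $y$ have the same colour and each transition of
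either is matched by an equally labelled transition of the other, with targets
related by $\sim_k$. Our graphs are finitely branching, so \emph{bisimilarity}
is ${\sim} = \bigcap_k {\sim_k}$. A \emph{copy} of $x$ is a configuration
bisimilar to $x$. Every path from $x$ can be \emph{lifted} to any copy of $x$,
giving a path of the same length through copies of the original vertices.

The \emph{symmetric closure} $\sym$ adds a rule $q\,v \tr{\bar\ell} p\,u$ for
each rule $p\,u \tr{\ell} q\,v$, where the labels $\bar\ell$ are new.
\emph{Two-way bisimilarity} in $\pds$ is bisimilarity in $\sym$.

A system is \emph{reversible} if $\cfg{q}{v} \to^* \cfg{p}{u}$ for each rule
$p\,u \tr{\ell} q\,v$. Symmetric closures are reversible. The \emph{diameter} is
the least $D \ge 1$ such that, whenever
$\cfg{p}{\varepsilon} \to^* \cfg{q}{\varepsilon}$, some such run has length at
most $D$. These runs are built by concatenation and by enclosure in a matching
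push and pop. The usual summary computation therefore finds $D$ in polynomial
time and shows that $D \le 3^{n^2}$.

\begin{remark}
The systems of~\cite{HO10} have commands $p\,a \to p'w$ with $|w| \le 2$, and
regular valuations. Suppose the valuation is given by a deterministic automaton
that reads the stack from the bottom, with transitions
$(m,b) \mapsto m \cdot b$. Keep the top character in the control state, and
annotate each character with the automaton state below it. The commands
$p\,a \to p'b$, $p\,a \to p'bb'$ and $p\,a \to p'$ become
\begin{gather*}
(p,a,m) \to (p',b,m), \qquad (p,a,m) \to (p',b,m \cdot b')\,(b',m), \\
(p,a,m \cdot b)\,(b,m) \to (p',b,m) \quad\text{for all } b .
\end{gather*}
The correctly annotated configurations are closed under transitions in both
directions and induce the original graph, so our results apply. Alternating
automata reading from the top give an exponentially large deterministic
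automaton. The annotations do not change the diameter of the symmetric closure,
so Theorem~\ref{main} still gives doubly exponential time.
\end{remark}

\begin{example}\label{grid}
Take the rules $r \tr{a} r\,a$, $r \tr{b} r\,b$, $r \tr{1} p$ and $r \tr{2} q$,
and, all with label $0$, the rules $p\,a \to p$, $p\,b \to p$, $q\,a \to q$,
$q\,b \to q'$ and $q' \to q$. With a single colour,
$\cfg{r}{w} \sim \cfg{r}{w'}$ iff $w'$ is a permutation of $w$. No finite
transducer recognises this relation, and the quotient contains an infinite grid.
\end{example}

From now on, unless stated otherwise, $\pds$ is reversible with diameter $D$,
and $E = 2D+1$. We write $d(x,y)$ for the length of a shortest path from $x$ to
$y$.

\subsection{Nodes and Cones}

Every transition can be undone, so reachability is an equivalence. A
\emph{block} is a class of control states under
$\cfg{p}{\varepsilon} \to^* \cfg{q}{\varepsilon}$. A \emph{node} $(K,w)$ is the
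set of configurations $K \times \{w\}$, where $K$ is a block. It is a
\emph{parent} of $(K',aw)$ if a transition joins the two in either direction.
This condition does not depend on $w$.

\begin{lemma}\label{forest}
Each node has at most one parent, and each transition lies within a node or
joins a node and its parent. If $x$ and $y$ lie in the same node, or one lies in
a node and the other in its parent, then $d(x,y) \le E$.
\end{lemma}
\begin{proof}
Two parents of $(K',a)$ are connected through it, so they have the same block.
The claim about transitions is immediate. Within a node, distances are at most
$D$. Let $(K,\varepsilon)$ be the parent of $(K',a)$. On a run from the parent
to the child, the last step from an empty stack goes from the parent to the
child. On a run back, the first step to an empty stack goes from the child to
the parent. There are thus transitions in both directions, which gives the bound
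$2D+1$. \qed
\end{proof}

The nodes form a forest, whose \emph{roots} are the nodes without a parent. The
\emph{cone} $C_t$ is the union of $t$ and its descendants. If $t = (K,w)$, the
\emph{height} of $z = \cfg{q}{uw} \in C_t$ is $h_t(z) = |u|$. Deleting $w$ maps
$C_t$ isomorphically to $C_{(K,\varepsilon)}$. A path changes height by at most
one per step, and can enter or leave $C_t$ only at $t$.

\subsection{Terms and Frames}

For each $q \in Q$ take a constant $[q,\varepsilon]$. If the node of
$\cfg{q}{a}$ has a parent $(K,\varepsilon)$, take a function symbol $[q,a]$ with
arguments indexed by $K$. A \emph{term} is a possibly infinite term over these
symbols and $2n$ fixed variables, with finitely many distinct subterms. Their
number is its \emph{size} $|e|$. The size of a family of terms, such as a
substitution $\theta$, counts the distinct subterms of all its members. Thus
$|e\theta| \le |e| + |\theta|$.

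Terms form a coloured, labelled graph. Each variable has a colour of its own and
no transitions. For $a \in \Gamma \cup \{\varepsilon\}$, the term
$[p,a](\vec e)$ has the colour of $p$ and has $\ell$-transitions to
\[
\begin{array}{ll}
[q,a](\vec e) & \text{for each rule } p \tr{\ell} q, \\
{[q,b]}\bigl(([p',a](\vec e))_{p' \text{ in the block of } p}\bigr) \quad
  & \text{for each rule } p \tr{\ell} q\,b, \\
e_q & \text{for each rule } p\,a \tr{\ell} q, \text{ if } a \ne \varepsilon .
\end{array}
\]

A \emph{frame} $F$ on a node $t$ assigns a term to each member of $t$, and $|F|$
is the size of this family. We extend $F$ to $C_t$ by
\[
F(\cfg{q}{aw}) = [q,a]\bigl((F(\cfg{p}{w}))_{p \in K}\bigr),
\]
where $(K,w)$ is the parent node. Then $|F(z)| \le |F| + n\,h_t(z)$. A
\emph{variable frame} assigns distinct variables. The \emph{root frame} on a
root assigns $[q,\varepsilon]$ to the member with control state $q$. We call
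$z \in C_t$ \emph{interior} to $F$ if $h_t(z) \ge 1$ or $F$ is a root frame. The
definitions give the following.
\begin{itemize}
\item[$(*)$] If $z$ is interior to $F$, then $F(z)$ has the colour of $z$, and
its transitions are exactly $F(z) \tr{\ell} F(z')$ for $z \tr{\ell} z'$.
\end{itemize}
In particular $z \sim \hat z$, where $\hat z$ is the value at $z$ of the root
frame of its tree.

A substitution $\gamma$ is \emph{guarded} if each $\gamma(X)$ is either not a
variable, or a variable $Y$ with $\gamma(Y) = Y$. Its \emph{solution} $\gamma^*$
is obtained from the graph of subterms of $\gamma$ by redirecting each variable
$X$ to $\gamma(X)$. It fixes the variables fixed by $\gamma$, and satisfies
$\gamma^*(X) = \gamma(X)\gamma^*$ and $|\gamma^*| \le |\gamma|$.

\begin{lemma}\label{subst}
The following hold for every $\sim_k$, and hence for $\sim$.
\begin{enumerate}
\item If $e \sim_k f$ and $\theta(X) \sim_k \theta'(X)$ for all $X$, then
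$e\theta \sim_k f\theta'$.
\item If $\gamma$ is guarded and $\theta(X) \sim_k \gamma(X)\theta$ for all $X$,
then $\theta(X) \sim_k \gamma^*(X)\theta$ for all $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The transitions of a non-variable term commute with substitution, and a variable
is related by $\sim_1$ only to itself. Two inductions on $k$ now give the
following. First, $e \sim_k f$ implies $e\theta \sim_k f\theta$. Second, if
$\theta(X) \sim_k \theta'(X)$ for all $X$, then $f\theta \sim_k f\theta'$, and
$f\theta \sim_{k+1} f\theta'$ when $f$ is not a variable. This proves (1).

For (2) we show $\theta(X) \sim_j \gamma^*(X)\theta$ by induction on $j \le k$.
If $\gamma(X)$ is a variable, it equals $\gamma^*(X)$ and the hypothesis
applies. Otherwise the claim for $j < k$ gives
$\theta(X) \sim_k \gamma(X)\theta \sim_{j+1} \gamma(X)\gamma^*\theta =
\gamma^*(X)\theta$. \qed
\end{proof}

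\section{The Algorithm}

Put
\[
J = 2E^2+1, \qquad H = (J+5)E+1, \qquad S = 3n^2(H+1),
\]
and let $\terms$ be the set of terms of size at most $5S$. For
$R \subseteq \terms \times \terms$, let $\cl(R)$ be the least equivalence
$\equiv$ on $\terms$ that contains $R$ and is closed under the two rules below.
A rule applies only when all the terms it mentions, including the values of its
substitutions, lie in $\terms$.
\begin{description}
\item[(Sub)] If $e \equiv f$ and $\theta(X) \equiv \theta'(X)$ for all $X$, then
$e\theta \equiv f\theta'$.
\item[(Fix)] If $\gamma$ is guarded and $\theta(X) \equiv \gamma(X)\theta$ for
all $X$, then $\theta(X) \equiv \gamma^*(X)\theta$ for all $X$.
\end{description}

Procedure~\ref{refine} computes an equivalence on $\terms$, and
Procedure~\ref{transducer} turns it into a nondeterministic transducer with two
input tapes. Each tape holds a stack, read from the bottom, followed by a
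control state. A \emph{shape} is a frame on a node $(K,\varepsilon)$ that assigns
terms in $\terms$ to the members of that node. A frame on $(K,w)$ with such
values gives a shape by deleting $w$.

\begin{algorithm}[ht]
\caption{\label{refine}$\mathit{Refine}(\pds)$}
\begin{algorithmic}
\STATE $R := \terms \times \terms$
\REPEAT
\STATE let $\equiv$ be $\cl(R)$
\STATE remove from $R$ every pair whose terms differ in colour, or in which one
term has an $\ell$-successor $g$ and the other has no $\ell$-successor $g'$ with
$g \equiv g'$
\UNTIL{no pair is removed}
\RETURN $\cl(R)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\label{transducer}$\mathit{Transducer}(\pds)$}
Let $\equiv$ be $\mathit{Refine}(\pds)$. Return the transducer with the
following moves, whose main states are the pairs of shapes. Here
$F,F',F_1,F_1'$ have blocks $K,K',K_1,K_1'$, the words $u,u'$ have length at
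most $H$, and all terms mentioned must be defined.
\begin{description}
\item[Start.] Read any $w,w'$ such that $(K,w)$ and $(K',w')$ are roots, and
enter the pair of shapes of their root frames.
\item[Advance.] Read $u,u'$ and move from $(F,F')$ to $(F_1,F_1')$ if, for some
$\theta$ with values in $\terms$ and all $p \in K_1$ and $p' \in K_1'$,
\[
F(\cfg{p}{u}) \equiv F_1(\cfg{p}{\varepsilon})\theta
\quad\text{and}\quad
F'(\cfg{p'}{u'}) \equiv F_1'(\cfg{p'}{\varepsilon})\theta .
\]
\item[Accept.] From $(F,F')$ read $u,u'$ and control states $q,q'$, and accept
if $F(\cfg{q}{u}) \equiv F'(\cfg{q'}{u'})$.
\end{description}
\end{algorithm}

Whether $(K,w)$ is a root depends only on $K$ and the top character of $w$, if
any. The start phase therefore needs only polynomially many auxiliary states.

\section{Termination}

\begin{lemma}[Termination]\label{terminates}
The algorithm terminates in time $2^{\poly(|\pds|,D)}$.
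\end{lemma}
\begin{proof}
A term in $\terms$ is given by a graph with at most $5S = O(n^2D^3)$ vertices,
each with a symbol and at most $n$ arguments. Hence
$|\terms| \le 2^{\poly(|\pds|,D)}$. Equality of terms given by graphs is
decidable in polynomial time. The rules have $|\terms|^{O(n)}$ instances, so
$\cl(R)$ can be computed within the bound. Procedure~\ref{refine} makes at most
$|\terms|^2+1$ rounds. Procedure~\ref{transducer} examines
$|\terms|^{O(n)}(|\Gamma|+1)^{2H}$ candidate moves. \qed
\end{proof}

\subsection{Complexity}

Acceptance by a transducer is decidable in time polynomial in the transducer and
its input. The upper bounds of Theorem~\ref{complexity} thus follow from
Theorem~\ref{main}. For the lower bound, backwards moves must not separate
configurations that are meant to remain equivalent. We adapt the one-way gadgets
of Grohe~\cite{Gro99}, which rest on the parity gadgets of Cai, F\"urer and
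Immerman~\cite{CFI92}.

\begin{lemma}
Two-way bisimilarity is EXPTIME-hard for pushdown systems whose symmetric
closure has diameter at most $2$.
\end{lemma}
\begin{proof}
Take a set of states, a final state $f$, and clauses
$r : p\,u \Leftarrow p_1v \land p_2v$ with $|uv| \le 1$. Every $\cfg{f}{w}$ is
\emph{derivable}, and $\cfg{p}{uw}$ is derivable if $\cfg{p_1}{vw}$ and
$\cfg{p_2}{vw}$ are. Derivability of a given $\cfg{p_0}{\varepsilon}$ is the
reachability problem for alternating pushdown systems, which is
EXPTIME-hard~\cite{CKS81,Wal01}.

We build a system with two \emph{twins} $p^0,p^1$ for each state $p$, a
\emph{gate} $(r,\vec i)$ for each clause $r$ and $\vec i \in \{0,1\}^4$, and one
further state $o$. The state $f^0$ has one colour and all others have a second
colour. The rules are $o \tr{0} q$ for all $q \ne o$ and, for each gate,
\begin{gather*}
p^{i_1 \oplus i_2 \oplus i_3 \oplus i_4}\,u \tr{r} (r,\vec i)\,v, \\
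(r,\vec i) \tr{1} p_1^{i_1}, \qquad (r,\vec i) \tr{2} p_1^{i_2}, \qquad
(r,\vec i) \tr{3} p_2^{i_3}, \qquad (r,\vec i) \tr{4} p_2^{i_4} .
\end{gather*}
The state $o$ gives the symmetric closure diameter at most $2$. We claim that
$\cfg{p^0}{w}$ and $\cfg{p^1}{w}$ are two-way bisimilar iff $\cfg{p}{w}$ is not
derivable. This suffices, since EXPTIME is closed under complement.

\proofcase{$\cfg{p}{w}$ is derivable} We use induction on the derivation. The
twins of $f$ differ in colour. If the twins of both premises of $r$ are
inequivalent, the sixteen gates of $r$ at that stack are pairwise inequivalent.
The $r$-successors of one twin of the conclusion are the even gates, and those
of the other are the odd gates. So these twins are inequivalent too.

\proofcase{$\cfg{p}{w}$ is not derivable} Relate each configuration to itself,
and relate the twins of every underivable configuration. In the symmetric
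closure, a gate configuration has at most one successor per label. Relate two
gate configurations with the same clause and stack if their corresponding
successors are all related. We check that this is a two-way bisimulation.
Colours agree, and gates satisfy the condition by definition.

Consider two related twins. A $\bar 0$-move leads both to the same
configuration. A $\bar 1$- or $\bar 2$-move to a gate is answered by flipping
both $i_1$ and $i_2$. The parity is unchanged, and the only successors of the
gate that change are the twins under consideration. For $\bar 3$ and $\bar 4$,
flip $i_3$ and $i_4$. For an $r$-move, one premise is underivable, and we flip
$i_1$ or $i_3$ accordingly. This exchanges only twins of that premise and twins
of the conclusion, and both pairs are related. \qed
\end{proof}

Labels are not essential to the hardness. A rule $p\,u \tr{\ell} q\,v$ can be
replaced by $p\,u \to m$ and $m \to q\,v$, where the new state $m$ has the new
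colour $\ell$. The diameter is then at most $6$.

\section{Correctness}

We show that the transducer accepts exactly the bisimilar pairs. Together with
Lemma~\ref{terminates}, this proves Theorem~\ref{main}.

\begin{lemma}[Soundness]
Every accepted pair of configurations is bisimilar.
\end{lemma}
\begin{proof}
Let $R$ be the final relation of Procedure~\ref{refine}. If
$R \subseteq {\sim_k}$, then $\cl(R) \subseteq {\sim_k}$ by Lemma~\ref{subst}.
No pair is removed in the last round, so $R \subseteq {\sim_{k+1}}$. Hence
${\equiv} \subseteq {\sim}$.

Suppose the transducer has read $w,w'$ and is in state $(F,F')$, with blocks
$K,K'$. We claim that there is a substitution $\eta$ with
\[
\cfg{q}{uw} \sim F(\cfg{q}{u})\eta \quad\text{and}\quad
\cfg{q'}{u'w'} \sim F'(\cfg{q'}{u'})\eta
\]
for all $\cfg{q}{u} \in C_{(K,\varepsilon)}$ and
$\cfg{q'}{u'} \in C_{(K',\varepsilon)}$. By Lemma~\ref{subst}(1) and
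$z \sim \hat z$, it is enough to check this for $u = u' = \varepsilon$. It holds
at the start by $(*)$. An advance using $\theta$ preserves it, with the new
substitution $X \mapsto \theta(X)\eta$. On acceptance, the claim and
Lemma~\ref{subst}(1) show that the inputs are bisimilar. \qed
\end{proof}

For completeness we must show that small terms suffice. We first find short
equations between configurations, and then solve them to obtain frames.

\subsection{The Core}

\begin{definition}
A node is \emph{anchored} if its cone contains a copy of a member of some root.
The \emph{core} $Z$ is the set of all copies of members of anchored nodes. A
node $t$ is \emph{inner} if $C_t$ meets $Z$, and \emph{outer} otherwise. Put
$\delta(x) = \min_{y \in Z} d(x,y)$ and
$\delta(t) = \min_{x \in t} \delta(x)$.
\end{definition}

Roots are anchored, so $\delta$ is finite. Ancestors of anchored nodes are
anchored, and descendants of outer nodes are outer. By lifting, bisimilar
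configurations have the same value of $\delta$. By Lemma~\ref{forest}, the
values of $\delta$ on a node and its parent differ pairwise by at most $E$.

\begin{lemma}\label{levels}
Let $t$ be a node.
\begin{enumerate}
\item If $t$ is outer, then $\delta(t) \ge 1$ and
$\delta(z) \ge \delta(t) + h_t(z)$ for all $z \in C_t$.
\item If $t$ is inner, then $\delta(t) \le E$. Moreover, there is an anchored
node $t_0$ such that each $b \in t$ has, for every $y \in t_0$, a copy within
distance $3E$ from $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), every path from $z$ to $Z$ leaves $C_t$, and so passes through $t$.

For (2), take $t_0 = t$ if $t$ is anchored. Otherwise some $z \in C_t$ is a copy
of a member $y'$ of an anchored node. Take a path from $y'$ to its root, made of
segments of length at most $E$, each leading from a node to its parent. All
these nodes are anchored. Lift the path to $z$. The lift ends in a copy of a
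member of a root, which lies outside $C_t$. It therefore visits some
$b_0 \in t$, and $b_0$ is a copy of a point $y''$ of one segment. Hence
$\delta(b_0) \le E$. Let $t_0$ be the node where that segment begins. Then
$d(y,y'') \le 2E$ for all $y \in t_0$. Finally, lift to $y''$ a path of length
at most $E$ from $b_0$ to $b$. \qed
\end{proof}

An inner node may lie very far from its root. The next lemma nevertheless
describes it by equations of height at most $H$.

\begin{lemma}\label{anchor}
For each inner node $t$, one of the following holds.
\begin{enumerate}
\item Each member of $t$ has a copy of height at most $H$ in the cone of a root.
\item There are nodes $s,s'$ with $\delta(s),\delta(s') < J$ such that each
member of $t \cup s'$ has a copy in $C_s$, each member of $s$ has a copy in
$C_{s'}$, and all these copies have heights between $1$ and $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
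Take $t_0$ from Lemma~\ref{levels}(2). There are nodes $t_0,t_1,\dots,t_m$, each
the parent of the next, and some $y_m \in t_m$ bisimilar to a member $x_m$ of a
root. Choose any $y_i \in t_i$ for $i < m$. For $i = m-1,\dots,0$, lift a
shortest path from $y_{i+1}$ to $y_i$. This gives $x_i \sim y_i$ with
$d(x_{i+1},x_i) \le E$. Each member of $t$ has a copy within distance $3E$ from
$x_0$. If the height of $x_0$ in the cone of its root is at most $(J+2)E$, then
(1) holds.

Otherwise let $s$ be the node with $x_0 \in C_s$ and $h_s(x_0) = (J+2)E+1$. The
copies just found then lie in $C_s$, at heights between $1$ and $H$. Let $j$ be
greatest such that $x_0,\dots,x_j$ all lie in $C_s$ at height more than $E$.
Since $x_m$ is in a root, $j < m$. Now $x_{j+1}$ lies in $C_s$ at height at most
$E$, so $h_s(x_j) \le 2E$. From $h_s(x_0) \le 2E + jE$ we get $j > J$. Put
$i = j-J$ and $s' = t_i$.

We have $E < h_s(x_i) \le (J+2)E$. Each member of $s'$ is within distance $E$
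from $y_i$, so it has a copy within distance $E$ from $x_i$. This copy lies in
$C_s$, at a height between $1$ and $H$.

Conversely, $h_s(x_j) \le 2E$, so each member of $s$ is within distance
$2E^2 = J-1$ from $x_j$. It has a copy within that distance from $y_j$. Since
$h_{s'}(y_j) = J$, this copy lies in $C_{s'}$, at a height between $1$ and
$2J-1 \le H$.

Finally, all of $t_0,\dots,t_m$ are anchored. Thus $\delta(s') = 0$ and
$x_j \in Z$, and the latter gives $\delta(s) \le 2E^2 < J$. \qed
\end{proof}

\subsection{Charts}

We build sets of frames, called \emph{charts}, by the following construction.
Given two nodes, possibly equal, take variable frames $\Xi,\Xi'$ on them with
disjoint variables. To each member $b$ of either node associate a copy $z$ of
height at most $H$ in one of the two cones. Let $\gamma$ send the variable of
$b$ to $\Xi(z)$ or $\Xi'(z)$ accordingly, and fix all unused variables. If
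$\gamma$ is guarded, the \emph{solved frames} are $z \mapsto \Xi(z)\gamma^*$ and
$z \mapsto \Xi'(z)\gamma^*$. They have size at most $2n^2(H+1)$, and they give
$b$ and its associated copy the same term.

\paragraph{The closed chart.}
This chart contains all root frames, and the following frames for each inner
node $t$. In case (1) of Lemma~\ref{anchor}, it contains the frame on $t$ that
sends $b$ to $\hat z$, where $z$ is the given copy of $b$. In case (2), it
contains the solved frames $F_s,F_{s'}$ on $s,s'$ for the given copies, and the
frame on $t$ that sends $b$ to $F_s(z)$, where $z$ is the given copy of $b$.
Every inner node carries a frame of this chart. Every node that carries one has
$\delta < J$.

\paragraph{The open charts.}
Let $t,t'$ be outer nodes with $|\delta(t)-\delta(t')| < E$. By
Lemma~\ref{levels}(1), any copy in either cone of a member $b$ of either node
has height at most
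\[
\delta(b) - \min(\delta(t),\delta(t')) < 2E .
\]
Associate to $b$ a copy of positive height if there is one. Otherwise associate
its first copy, in a fixed order on the disjoint union of $t$ and $t'$. The
resulting $\gamma$ is guarded. The open chart of $(t,t')$ consists of the two
solved frames.

\medskip
Every frame of a chart has size at most $S$. Moreover, if $F$ belongs to a chart
and $b$ in its cone is not interior to $F$, then one of the following holds.
\begin{enumerate}
\item[(a)] $F(b) = F'(z)$ for a frame $F'$ of the chart and a copy $z$ of $b$
that is interior to $F'$ and has height at most $H$.
\item[(b)] $F(b)$ is a variable, and $F'(z) = F(b)$ for every frame $F'$ of the
chart and every copy $z$ of $b$ in its cone.
\end{enumerate}

\begin{definition}
A \emph{position} is a tuple $(F,z,F',z')$ in which $F,F'$ are frames of one
chart, on nodes $t,t'$ say, and $z \in C_t$ and $z' \in C_{t'}$ are bisimilar.
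Its \emph{heights} are $h_t(z)$ and $h_{t'}(z')$. The \emph{basis}
$\basis \subseteq \terms \times \terms$ consists of the pairs $(F(z),F'(z'))$
for all positions with both heights at most $H$. We write $\approx$ for
$\cl(\basis)$.
\end{definition}

\subsection{Completeness}

\begin{lemma}[Advance]\label{advance}
Let $(F,z,F',z')$ be a position on nodes $t,t'$ with a height greater than $H$.
There is a position $(F_1,z,F_1',z')$ on nodes $t_1 \subseteq C_t$ and
$t_1' \subseteq C_{t'}$, whose heights in these cones are at most $J$ and not
both zero, and a substitution $\theta$ with $|\theta| \le 3S$, such that
\[
F(b) \approx F_1(b)\theta \ \text{ for all } b \in t_1, \qquad
F'(b) \approx F_1'(b)\theta \ \text{ for all } b \in t_1' .
\]
\end{lemma}
\begin{proof}
Consider the branches of the forest from $t$ to the node of $z$ and from $t'$ to
the node of $z'$.

\proofcase{one branch has an inner node at height $1$} By symmetry, let it be
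the child $t_1$ of $t$. Then $t$ is inner, so the chart is the closed one. Let
$F_1$ be a frame of this chart on $t_1$, let $F_1' = F'$, and let $\theta$ be
the identity. For $b \in t_1$, the pair $(F(b),F_1(b))$ is in $\basis$.

\proofcase{all nodes of positive height on both branches are outer} Put
$\lambda = 1 + \max(\delta(t),\delta(t'))$. Put $\lambda_0 = 0$ if the chart is
closed, and $\lambda_0 = \min(\delta(t),\delta(t'))$ if it is open. In both
cases $\lambda - \lambda_0 \le J$. By Lemma~\ref{levels}(1), a node at height
$h \ge 1$ on either branch has $\delta \ge \lambda_0 + h$. One of the heights
exceeds $H$, so
\[
\delta(z) = \delta(z') > \lambda_0 + H \ge \lambda + E .
\]
The nodes of $z$ and $z'$ therefore both have $\delta \ge \lambda$. Let
$t_1,t_1'$ be the first nodes on the two branches with $\delta \ge \lambda$.
Their heights are between $1$ and $J$, so they are outer. Their parents have
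$\delta < \lambda$, so $\delta(t_1)$ and $\delta(t_1')$ lie in
$[\lambda,\lambda+E)$. Hence $(t_1,t_1')$ has an open chart. Let its frames be
$F_1,F_1'$, built from $\Xi,\Xi'$ and $\gamma$.

Let $\theta$ send $\Xi(b)$ to $F(b)$ for $b \in t_1$, send $\Xi'(b)$ to $F'(b)$
for $b \in t_1'$, and fix the other variables. Then
$|\theta| \le 2(S+nJ)+2n \le 3S$. Also $\Xi(y)\theta = F(y)$ on $C_{t_1}$ and
$\Xi'(y)\theta = F'(y)$ on $C_{t_1'}$. For each used variable $X$, the pair
$(\theta(X),\gamma(X)\theta)$ thus comes from a position of the \emph{old} chart
with heights at most $J+2E \le H$. It therefore lies in $\basis$. Rule (Fix)
gives $\theta(X) \approx \gamma^*(X)\theta$, where all terms have size at most
$4S$. These are the required equivalences. \qed
\end{proof}

\begin{lemma}\label{derive}
If both heights of a position $(F,z,F',z')$ are at most $H+1$, then
$F(z) \approx F'(z')$.
\end{lemma}
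\begin{proof}
We use induction on the sum of the heights. If both are at most $H$, the pair is
in $\basis$. Otherwise apply Lemma~\ref{advance}, and let $\Xi$ be a variable
frame on $t_1$. Apply (Sub) to the term $\Xi(z)$ and the substitutions
$\Xi(b) \mapsto F(b)$ and $\Xi(b) \mapsto F_1(b)\theta$. This gives
$F(z) \approx F_1(z)\theta$, and likewise $F'(z') \approx F_1'(z')\theta$. By
induction $F_1(z) \approx F_1'(z')$, so
$F_1(z)\theta \approx F_1'(z')\theta$ by (Sub). Transitivity finishes the proof.
Every term used has size at most $S + n(H+1) + 3S \le 5S$. \qed
\end{proof}

\begin{lemma}[Completeness]
Every bisimilar pair of configurations is accepted.
\end{lemma}
\begin{proof}
We first show that Procedure~\ref{refine} never removes a pair of $\basis$.
Suppose $\basis \subseteq R$ at the start of a round, so that
${\approx} \subseteq \cl(R)$. Take a position $(F,z,F',z')$ with heights at most
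$H$. If (b) applies to $z$ or $z'$, then $F(z)$ and $F'(z')$ are the same
variable, and the pair stays. Otherwise, by (a), we may assume that $z$ and $z'$
are interior to their frames. By $(*)$ and $z \sim z'$, the two terms have the
same colour, and their transitions can be matched so that the targets come from
positions with heights at most $H+1$. By Lemma~\ref{derive}, the pair stays.

The returned equivalence $\equiv$ thus contains $\approx$. Now let $z \sim z'$.
The root frames of their trees belong to the closed chart, and the transducer
can start in their shapes. Apply Lemma~\ref{advance} repeatedly. Each
application lowers the sum of the heights and gives an advance of the
transducer. Once both heights are at most $H$, the pair of terms is in $\basis$
and the transducer accepts. \qed
\end{proof}

\section{The Quotient}

We prove Theorem~\ref{quotient}. Apply the preceding definitions to the
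symmetric closure of the given system, and let $G$ be the quotient of the given
component by $\sim$. The function $\delta$ is defined on classes. All
transitions now have reverses, so it changes by at most one along an edge.

For $k \ge 0$, a \emph{$k$-end} is a connected component of the subgraph of $G$
induced by $\delta \ge k$. Its \emph{rim} is its set of vertices with
$\delta = k$, which is nonempty.

\begin{lemma}\label{ends}
Each value of $\delta$ is taken by finitely many classes. There are finitely
many ends up to isomorphisms that preserve labels, colours and rims.
\end{lemma}
\begin{proof}
In case (2) of Lemma~\ref{anchor}, let $\theta$ send the variable of each member
$b$ of $s$ or $s'$ to $\hat b$. Then $\theta(X) \sim \gamma(X)\theta$ for all
$X$, and the solved frames contain no variables. By Lemma~\ref{subst}, each
member of an inner node is therefore bisimilar to the term given to it in the
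closed chart. In case (1) this is immediate. These terms lie in the finite set
$\terms$, and anchored nodes are inner, so $Z$ has finitely many classes. The
first claim follows because the degree is finite.

There are thus finitely many $k$-ends with $k \le 3E$. Let $U$ be a $k$-end with
$k > 3E$, and let $x$ be a configuration whose class is in $U$. On the branch
from the root to the node of $x$, let $t$ be the first node with
$\delta(t) \ge k-2E$. It is outer by Lemma~\ref{levels}(2), and
$k-2E \le \delta(b) < k$ for all $b \in t$. Put
$V = \{z \in C_t \mid \delta(z) \ge k\}$. This set contains $x$ and misses $t$,
so all neighbours of its members lie in $C_t$. By lifting, $U$ is a connected
component of $V/{\sim}$.

Identify $C_t$ with $C_{(K,\varepsilon)}$, and consider the following data:
\begin{enumerate}
\item the block $K$;
\item the numbers $\delta(b)-k$ for $b \in t$;
\item the bisimilar pairs in $t \times C_t$.
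\end{enumerate}
There are finitely many possibilities, since the configurations in (3) have
height at most $E$ by Lemma~\ref{levels}(1). Items (1) and (2) determine
$\delta-k$ on $C_t$, because every path to $Z$ passes through $t$.

Items (1) and (3) determine $\sim$ on $C_t$. Indeed, it is the largest symmetric
relation on $C_t$ that agrees with (3) on $t \times C_t$ and satisfies the
bisimulation condition at all pairs of configurations of positive height. To see
this, note that the union of any such relation with $\sim$ is a bisimulation.

The data therefore determine $V/{\sim}$ and the function $\delta-k$ on it. This
graph has finitely many components, as each is a $k$-end. The second claim
follows. \qed
\end{proof}

The rims partition $G$ into finite sets. They form a tree, in which the children
of a $k$-end are the components left after deleting its rim. Each edge lies in a
rim or joins the rims of a parent and a child. We now follow Muller and
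Schupp~\cite{MS85}. Choose one end of each isomorphism type, and take their rim
vertices, kept disjoint, as control states. Take a stack character for each
child of a chosen end, and fix an isomorphism from that child to its chosen
representative. An edge within a chosen rim gives a rule that leaves the stack
unchanged. An edge to or from the rim of a child gives a rule that pushes or
pops the character of that child.

By induction on $k$, the component containing the rim of the $0$-end with empty
stack has at stack height $k$ exactly the rims of the $k$-ends, joined as in
$G$. It is therefore isomorphic to $G$. Deleting the rules with barred labels
gives the required system.

To compute such a system, let $c$ belong to the given component and enumerate
all systems with a distinguished configuration $c'$. Stop when $c$ and $c'$ are
two-way bisimilar and no two distinct configurations in the component of $c'$
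are. That component is then the quotient. The first condition is decidable by
Theorem~\ref{main}. For the second, the component is an effectively regular
set~\cite{BEM97}. Restrict the transducer of Theorem~\ref{main} to this set and
test whether it is functional, which is decidable~\cite{Sch75}. This completes
the proof of Theorem~\ref{quotient}.

\section{Conclusion and Future Work}

Over pushdown systems without silent transitions, adding backwards modalities to
the modal $\mu$-calculus lowers the complexity of logical equivalence from
Ackermannian to at most doubly exponential. The equivalence also becomes a
rational relation, and its quotients remain pushdown graphs.

We have not determined the exact complexity, which lies between EXPTIME and
2-EXPTIME. The gap comes entirely from systems of superpolynomial diameter,
where our equations may contain very long stacks. We have also given no time
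bound for computing the quotient.

\end{document}
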